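\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{{\bf E}}
\newcommand{\Var}{{\bf Var}}
\newcommand{\Cov}{{\bf Cov}}
\newcommand{\Sh}{\hat S_{mt}}
\newcommand{\thh}{\hat\theta_{mt}}
\newcommand{\est}{\widehat{\partial_f^q\theta}_\kappa}
\newcommand{\eps}{\epsilon}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent{\em Proof:}\ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{Mean Square Error of the Smoothed Log-Spectrum\\ with Any Number of Tapers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error of the kernel smoothed log multi-taper estimate of a Gaussian spectrum is determined for any number $K$ of sinusoidal tapers. Riedel and Sidorenko derived this error for $K\to\infty$ from an unproved covariance approximation. We remove the approximation, find the true variance constant for every $K$, and give a remainder small enough to optimize $K$. With the Epanechnikov kernel, the integrated error is minimized by a number of tapers proportional to $N^{3/5}$, rather than the recommended $N^{8/15}$.
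\end{abstract}

\section{INTRODUCTION}

Let $x_1,\ldots,x_N$ be observations of a real, zero mean, stationary Gaussian series. Its spectral density $S(f)$ has period one and is assumed positive and twice continuously differentiable. To estimate $\theta=\ln S$ or its $q$th derivative, Riedel and Sidorenko \cite{RS} average $K$ sinusoidally tapered periodograms, take the logarithm, and apply a kernel $\kappa$ of halfwidth $h$. Their main result, Theorem 4.1, gives the expected square error when $1\ll K\ll Nh$. Its variance term is
\begin{equation}\label{old}
\frac{(K+\frac12)\psi'(K)\|\kappa\|^2}{Nh^{2q+1}}
\left[1+O\left(\frac1K+\Big(\frac K{Nh}\Big)^{4/5}\right)\right],
\end{equation}
where $\psi$ is the digamma function. That theorem assumes that the covariance of the logarithms is proportional to the covariance of the spectral estimates. Moreover, its remainder is as large as the dependence of the main term on $K$. It therefore cannot settle how much multi-tapering gains, or how many tapers to use.

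We prove, with no such assumption and no relation between $K$ and $Nh$, that the variance is
\begin{equation}\label{new}
\frac1{Nh^{2q+1}}\left[\|U_\eps*\kappa\|^2+(v_K-1)\|\kappa\|^2
+O\left(\frac1{Nh}+\frac{K^2}{N^2}\right)\right],
\qquad \eps=\frac K{(N+1)h}.
\end{equation}
Here $U_\eps$ is the uniform density on $[-\eps/2,\eps/2]$. The explicit constant $v_K$ is strictly less than $(K+\frac12)\psi'(K)$ for every $K$. The convolution with $U_\eps$ lowers the variance further, and this changes the optimal number of tapers.

Section \ref{STAT} collects the moments of the tapered transforms and defines $v_K$. Section \ref{LIN} treats the smoothed multi-taper estimate, and Section \ref{LOG} proves the main theorems for its logarithm. Section \ref{OPT} minimizes the error jointly in $h$ and $K$. Section \ref{REM} discusses related work, and Section \ref{SUM} is a summary. The appendix bounds the nonlinear part of the logarithm.

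\section{MOMENTS OF MULTI-TAPER ESTIMATES}\label{STAT}

Let $1\le K\le N$, $L=N+1$ and $\delta=K/L$. With $\phi_k(t)=\sqrt2\sin\pi kt$, the sinusoidal tapers of \cite{RSMB} are $\nu^{(k)}_n=L^{-1/2}\phi_k(n/L)$. Define $Z(f)\in\mathbb C^K$ and the multi-taper estimates by
\[
Z_k(f)=\sum_{n=1}^N\nu^{(k)}_nx_ne^{-2\pi inf},\qquad
\Sh=\frac{|Z|^2}K,\qquad \thh=\ln\Sh-\psi(K)+\ln K .
\]
Put $V^{(k)}(f)=\sum_{n=1}^N\nu_n^{(k)}e^{-2\pi inf}$. Then $\bar S\equiv\E\Sh=W*S$, where $W=K^{-1}\sum_k|V^{(k)}|^2$ is an even probability density on the circle.

The symbol $\|\cdot\|$ is the $L^2$ norm of a function (over one period if it is periodic) or the operator norm of a matrix. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_m$ for the $L^m$ norm of a random variable, and $w_j$ for the $j$th Fourier coefficient of a periodic function $w$. The constants $C,c>0$ and those in $O(\cdot)$ never depend on $N$, $K$, $h$ or a weight function. They may depend on $S$ and $\kappa$, and on $f$ only when $f$ is declared fixed.

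Let $\langle f\rangle$ be the distance from $f$ to the nearest integer, and set
\[
\omega(f)=\min\{1,\delta^2/\langle f\rangle^2\},\qquad
\rho(f)=\delta+\omega(f),\qquad \eta(f)=\rho(2f).
\]
Both $\rho$ and $\eta$ are at most $2$ and have integral at most $5\delta$ over a period.

With $D(s)=K^{-1}\sum_{k=1}^K\cos\pi ks$ and $d(j)=D(j/L)$, the projection on the tapers is
\begin{equation}\label{P}
P_{mn}=\sum_k\nu^{(k)}_m\nu^{(k)}_n=\delta[d(m-n)-d(m+n)],\qquad P_{nn}\le2\delta .
\end{equation}
Write $\sinc t=\sin(\pi t)/(\pi t)$. Comparison of the sum with an integral, and the closed form $2KD(s)=\sin(\pi Ks)\cot(\pi s/2)+\cos(\pi Ks)-1$, give respectively
\begin{equation}\label{D}
|D(s)-\sinc Ks|\le\pi|s|\quad(s\in\mathbb R),\qquad
|D(s)-\sinc Ks|\le C/K\quad(|s|\le1).
\end{equation}

The dependence between frequencies is described by the $K\times K$ matrices
\[
A(u)_{kl}=\int_0^1\phi_k(t)\phi_l(t)e^{-2\pi iut}dt,\qquad
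A_N(f)_{kl}=\sum_{n=1}^N\nu^{(k)}_n\nu^{(l)}_ne^{-2\pi inf}.
\]
We also use the real vector $X_f=\sqrt{2/S(f)}\,({\rm Re}\,Z(f),{\rm Im}\,Z(f))\in\mathbb R^{2K}$ and its covariance matrix $\Gamma_f$.

\begin{lem}\label{Lcov}
We have $\|A(u)\|\le\min\{1,K^2/u^2\}$, $\|A_N(f)\|\le C\omega(f)$, and
\begin{equation}\label{ZZ}
\big\|\E[Z(f)Z(g)^*]-\sqrt{S(f)S(g)}\,A_N(f-g)\big\|\le C\delta .
\end{equation}
Moreover $\|\Gamma_f-I\|\le C\eta(f)$. For $f,g\in[0,\frac12]$, the matrix $\Cov[X_f,X_g]$ has norm at most $C\rho(f-g)$. Its ordered singular values are within $C\eta(f)$ of those of $A(L(f-g))$, each counted twice.
\end{lem}

\pf Take two linear combinations of $\phi_1,\ldots,\phi_K$ of unit norm. Their product has $L^1$ norm at most one and vanishes, with its derivative, at $0$ and $1$. Its second derivative has $L^1$ norm at most $4\pi^2K^2$. Two integrations by parts bound $A$. Poisson summation gives $A_N(f)=\sum_jA(L(f+j))$. Thus $\|A_N(f)-A(Lf)\|\le C\delta^2$ for $|f|\le\frac12$, which bounds $A_N$.

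The tapers are eigenvectors of the second difference matrix with zero boundary values. Hence
\begin{equation}\label{sin2}
\int\sin^2(\pi t)\Big|\sum_ka_kV^{(k)}(t)\Big|^2dt=\sum_k|a_k|^2\sin^2\frac{\pi k}{2L}.
\end{equation}
Now $\E[Z_k(f)\overline{Z_l(g)}]=\int S(t)V^{(k)}(f-t)\overline{V^{(l)}(g-t)}\,dt$, and $|S(t)-S(f)|\le C|\sin\pi(t-f)|$. By (\ref{sin2}) and Cauchy--Schwarz, this matrix is within $C\delta$ of $S(f)A_N(f-g)$. Since $\langle t\rangle\omega(t)\le\delta$, (\ref{ZZ}) follows.

Finally, $X_f$ is the image of $(Z(f),Z(-f))/\sqrt{S(f)}$ under a fixed unitary matrix. Up to this change of basis and an error $O(\delta)$, $\Cov[X_f,X_g]$ has diagonal blocks $A_N(\pm(f-g))$ and off-diagonal blocks $A_N(\pm(f+g))$. For $f,g\in[0,\frac12]$ we have $\langle f+g\rangle\ge\max\{|f-g|,\langle2f\rangle/2\}$. The remaining claims follow, the last by Weyl's inequality.
\epf

\begin{lem}\label{Lbias}
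We have $\|\bar S-S\|_\infty\le C\delta^2$. Put $\sigma^2=(K+1)(2K+1)/(24L^2)$. If $S\in C^{q+2}$ and $\delta\to0$, then in the $C^q$ norm
\[
\ln\bar S=\theta+\tfrac12\sigma^2(\theta''+\theta'^2)+o(\delta^2).
\]
If $S\in C^4$, the remainder is uniformly $O(\delta^4+\delta^2/N)$.
\end{lem}

\pf By (\ref{sin2}), $\int W\sin^2\pi t\,dt=\pi^2\sigma^2+O(\delta^4)$. Parseval's identity for the second differences of a taper, extended by zero, gives
\[
16\int|V^{(k)}|^2\sin^4\pi t\,dt=16\sin^4\frac{\pi k}{2L}+|\nu^{(k)}_1|^2+|\nu^{(k)}_N|^2=O(\delta^4+\delta^2/N).
\]
For a periodic $F\in C^2$ and any $a>0$, the quantity
\[
\tfrac12[F(f+t)+F(f-t)]-F(f)-F''(f)\sin^2(\pi t)/(2\pi^2)
\]
is bounded in modulus by $a\sin^2\pi t+C_{a,F}\sin^4\pi t$. If $F\in C^4$ we may take $a=0$. Integrate against the even density $W$ with $F=S,\ldots,S^{(q)}$, and use $S''/S=\theta''+\theta'^2$.
\epf

In place of the covariance approximation of \cite{RS} we use an exact series. It comes from the classical Laguerre expansion of correlated gamma variables \cite{Kibble,Jensen}; we include the derivation. Let $\alpha_n=\int_0^1t^{n-1}(1-t)^{K-1}dt$, and let $\Omega$ be uniform on the unit sphere of $\mathbb R^{2K}=\mathbb C^K$.

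\begin{lem}\label{Llag}
Let $\xi,\xi'$ be jointly Gaussian standard vectors in $\mathbb R^{2K}$ whose cross-covariance has singular values $s_j$. With $Y=\sum_js_j^2\Omega_j^2$,
\[
\Cov[\ln|\xi|^2,\ln|\xi'|^2]=\sum_{n\ge1}\frac{\alpha_n}n\,\E Y^n .
\]
Replacing $\ln|\cdot|^2$ by $\ln|\cdot|^2-|\cdot|^2/(2K)$ deletes the term $n=1$. The latter function of $\xi$ is uncorrelated with $|\xi|^2$.
\end{lem}

\pf The variable $G=|\xi|^2/2$ has the gamma law of shape $K$. Its orthogonal basis of Laguerre polynomials has generating function $\Psi_z(G)=\sum_n{\cal L}_n(G)z^n=(1-z)^{-K}e^{-zG/(1-z)}$. For small $z,z'$, Gaussian integration gives
\[
\E[\Psi_z(G)\Psi_{z'}(G')]=\prod_j(1-zz's_j^2)^{-1/2}=\E e^{zz'GY},
\]
with $G$ and $Y$ independent on the right. Since $\E G^n/n!=1/(n\alpha_n)$, the expectation $\E[{\cal L}_m(G){\cal L}_n(G')]$ equals $\E Y^n/(n\alpha_n)$ for $m=n\ge1$ and vanishes for $m\ne n$. Also $\E[\Psi_z(G)\ln G]=\psi(K)+\ln(1-z)$. Therefore $\ln G=\psi(K)-\sum_{n\ge1}\alpha_n{\cal L}_n(G)$ in $L^2$, with $-\alpha_1{\cal L}_1(G)=G/K-1$. All the claims follow.
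\epf

The case $\xi=\xi'$ shows that $\sum_n\alpha_n/n=\psi'(K)\le K^{-1}+K^{-2}$. The variance constant in (\ref{new}) is
\begin{equation}\label{vK}
v_K=\sum_{n\ge1}\frac{\alpha_n}n\int_{-\infty}^\infty\E|A(u)\Omega|^{2n}\,du .
\end{equation}
By Plancherel's identity, $\Lambda(u)=\|A(u)\|_F^2$ has integral $\sum_{k,l}\int\phi_k^2\phi_l^2=K^2+K/2$. Since $\E|A(u)\Omega|^2=\Lambda(u)/K$, the first term of (\ref{vK}) is $1+1/(2K)$. The other terms have integrand $H(u)=\sum_{n\ge2}(\alpha_n/n)\E|A(u)\Omega|^{2n}$, and
\begin{equation}\label{H}
0\le H(u)\le K^{-2}\min\{1,(K/u)^8\},\qquad \int H=v_K-1-\frac1{2K}.
\end{equation}

\begin{prop}\label{Pv}
For every $K\ge1$,
\[
1+\frac1{2K}<v_K<\Big(K+\frac12\Big)\psi'(K),\qquad
v_K=1+\frac5{6K}+O(K^{-2}).
\]
\end{prop}

For comparison, $(K+\frac12)\psi'(K)=1+1/K+O(K^{-2})$.

\medskip
\pf Let $Y=|A(u)\Omega|^2\in[0,1]$. Replacing each $Y^n$ by $Y$ in (\ref{vK}) gives exactly $(K+\frac12)\psi'(K)$. Both inequalities are strict, because $0<Y<1$ on a set of $(u,\Omega)$ of positive measure. The same replacement bounds the terms $n\ge3$ by
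\[
\Big(K+\frac12\Big)\Big[\psi'(K)-\frac1K-\frac1{2K(K+1)}\Big]=O(K^{-2}).
\]
Next, $\E Y^2=[\Lambda^2+\tr(A^*A)^2]/[K(K+1)]$ and $\tr(A^*A)^2\le\Lambda$. So the term $n=2$ is $\int\Lambda^2/[2K^2(K+1)^2]+O(K^{-2})$.

Since $\sum_k\phi_k(t)\phi_k(t')=K[D(t-t')-D(t+t')]$, the function $\Lambda/K^2$ is the Fourier transform of the even function $m$, supported in $[-1,1]$, given for $s\ge0$ by
\[
m(s)=\int_0^{1-s}[D(s)-D(2t+s)]^2dt=(1-s)D(s)^2+2D(s)\int_0^sD+\int_s^1D^2 .
\]
Put $g(s)=\min\{1,1/(K|s|)\}$. By (\ref{D}), $|D|\le Cg$ and $\int_0^sD=O(1/K)$, so $m(s)=\sinc^2Ks+O(g(s)/K)$. As $\int\sinc^4=2/3$, we get $K^{-4}\int\Lambda^2=\int m^2=2/(3K)+O(K^{-2})$. The term $n=2$ is thus $1/(3K)+O(K^{-2})$.
\epf

\section{VARIANCE OF THE SMOOTHED MULTI-TAPER ESTIMATE}\label{LIN}

We first smooth without taking logarithms. For the sinusoidal tapers, the following result sharpens Theorem 3.1 of \cite{RS} and does not use a local white noise approximation.

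\begin{thm}\label{Tlin}
For every bounded, real, even, periodic $y$ and all $1\le K\le N$,
\[
\Var\int y\Sh\,df=\frac2L\left[\|S\cdot(U_\delta*y)\|^2+\frac{\|Sy\|^2}{2K}\right]
+O\Big(\frac1{N^2}\sum_j(1+|j|)y_j^2\Big).
\]
\end{thm}

\pf The statistic is $x^TGx$ with $G_{mn}=y_{m-n}P_{mn}/K$. Its variance is $2\tr(G\Sigma)^2$, where $\Sigma_{mn}=S_{m-n}$. Write the four indices of the trace as $n$, $n+a$, $n+a+b$, $n+a+b+c$. By (\ref{P}),
\[
L^2\tr(G\Sigma)^2=\sum_{a+b+c+e=0}y_aS_by_cS_e
\sum_n[d(a)-d(2n+a)][d(c)-d(2n+2a+2b+c)],
\]
where $n$ is restricted so that all four indices lie in $[1,N]$. Extending the inner sum to the full period $1\le n\le L$ adds at most $1+|a|+|b|+|c|$ bounded terms.

Over a full period, $d(2n+a)$ sums to zero. In the product of two such factors, the cosines of indices $k,l$ contribute only if $k=l$ or $k+l=L$. The second case requires $2K\ge L$ and contributes at most $L/(2K)\le1$ in total. The full sum is therefore
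\[
L\,d(a)d(c)+\frac L{2K}\,d(b-e)+O(1).
\]
By (\ref{D}) and $|d(j)-1|\le\pi\delta|j|$, the original inner sum equals
\[
L\Big[\sinc(\delta a)\sinc(\delta c)+\frac1{2K}\Big]+O(1+|a|+|b|+|c|+|e|).
\]
The Fourier coefficients of $U_\delta$ are $\sinc\delta j$, so the bracket yields the main term. Since $|a+c|\le|b|+|e|$, the error is at most
\[
C(1+|b|)(1+|e|)\sqrt{(1+|a|)(1+|c|)}.
\]
Apply Cauchy--Schwarz in $a$ for fixed $b,e$, and then use $\sum_b(1+|b|)|S_b|<\infty$, which holds because $S''\in L^2$.
\epf

\section{ERROR OF THE SMOOTHED LOG MULTI-TAPER ESTIMATE}\label{LOG}

Put $Q_f=\Sh(f)/\bar S(f)$ and decompose
\begin{equation}\label{dec}
\thh(f)=\ln\bar S(f)+\beta(f)+(Q_f-1)+r_f ,
\end{equation}
where $\beta(f)=\E\ln Q_f-\psi(K)+\ln K$ and $r_f=\ln Q_f-\E\ln Q_f-(Q_f-1)$. The last two terms of (\ref{dec}) have mean zero. The next lemma, proved in the appendix, holds at all frequencies, including $0$ and $\frac12$.

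\begin{lem}\label{Lrem}
For all $1\le K\le N$:
\begin{itemize}
\item[(a)] $|\beta(f)|\le C\eta(f)^2/K$, and $\beta(f)=\frac1{2K}-\frac12\Var[Q_f]+O(K^{-3/2})$.
\item[(b)] $|\Cov[r_f,x^TGx]|\le C\|G\|\eta(f)/K$ for every real symmetric matrix $G$.
\item[(c)] $\int_0^{1/2}\int_0^{1/2}\big|\Cov[r_f,r_g]-H(L(f-g))\big|\,df\,dg\le C/N^2$.
\end{itemize}
\end{lem}

Since $\thh$ is even, it suffices to consider even weights. Let $\|w\|_*^2=\|w\|_\infty^2+\sum_j|j||w_j|^2$.

\begin{thm}\label{Tvar}
Let $S\in C^2$ be positive. For every real, even, periodic $w$ with $\|w\|_*<\infty$ and all $1\le K\le N$,
\[
\Var\int w\thh\,df=\frac2N\Big[\|U_\delta*w\|^2+(v_K-1)\|w\|^2\Big]
+O\left(\frac{\|w\|_*^2}{N^2}+\frac{\delta^2\|w\|^2}N\right).
\]
\end{thm}

\pf The random part of the statistic is $\int y\Sh\,df+\int wr_f\,df$ with $y=w/\bar S$. We shall use the identity
\begin{equation}\label{half}
\iint\frac{[w(f)-w(g)]^2}{\sin^2\pi(f-g)}\,df\,dg=4\sum_j|j||w_j|^2 .
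\end{equation}

{\em Linear part.} The function $1/\bar S$ is bounded and Lipschitz, uniformly in $N$ and $K$. By (\ref{half}), the remainder in Theorem \ref{Tlin} is $O(\|w\|_*^2/N^2)$. Lemma \ref{Lbias} gives $\|Sy\|^2=(1+O(\delta^2))\|w\|^2$. With $z=(s-t)/2$ and $z'=(s+t)/2$, a translation in $f$ gives
\[
\|S\cdot(U_\delta*y)\|^2=\iiint w(f+z)w(f-z)\frac{S(f-z')^2}{\bar S(f+z)\bar S(f-z)}U_\delta(s)U_\delta(t)\,ds\,dt\,df .
\]
The ratio is $1-2\theta'(f)z'+O(\delta^2)$. The map $(s,t)\mapsto(-t,-s)$ fixes $z$ and reverses $z'$, so the term in $z'$ integrates to zero. The integral is thus $\|U_\delta*w\|^2+O(\delta^2\|w\|^2)$. Within the stated error, the linear part has variance $\frac2L[\|U_\delta*w\|^2+\|w\|^2/(2K)]$.

{\em Cross term.} Write $\int y\Sh\,df=x^TGx$. By (\ref{P}),
\[
|x^TGx|\le\|y\|_\infty\sum_nP_{nn}x_n^2/K\le2\|y\|_\infty|x|^2/L .
\]
Lemma \ref{Lrem}(b) bounds the covariance of the two parts by $C\|w\|_\infty^2\delta/(KL)=C\|w\|_\infty^2/L^2$.

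{\em Nonlinear part.} By evenness and Lemma \ref{Lrem}(c),
\[
\Var\int wr_f\,df=4\int_0^{1/2}\!\!\int_0^{1/2}w(f)w(g)H(L(f-g))\,df\,dg+O(\|w\|_\infty^2/N^2).
\]
Write $2w(f)w(g)=w(f)^2+w(g)^2-[w(f)-w(g)]^2$. Since $H(u)\le u^{-2}$, (\ref{half}) shows that replacing $w(f)w(g)$ by $w(f)^2$ costs $O(\|w\|_*^2/N^2)$. Extending the $g$ integral to the real line then costs at most $C\|w\|_\infty^2\int|t|H(Lt)dt\le C\|w\|_\infty^2/L^2$. By (\ref{H}), what remains is $\frac2L(v_K-1-\frac1{2K})\|w\|^2$. Add the three contributions and replace $L$ by $N$.
\epf

Now let $\kappa$ be Lipschitz on $\mathbb R$, supported in $[-1,1]$, and of order $(q,p)$ with $p\ge q+2$. This means that for $0\le m<p$, the moment $\int t^m\kappa(t)dt$ equals $q!$ if $m=q$ and zero otherwise. Put $B_p=\int t^p\kappa(t)dt/p!$. The estimator of \cite{RS} is
\[
\est(f)=\frac1{h^{q+1}}\int_{f-h}^{f+h}\kappa\Big(\frac{g-f}h\Big)\thh(g)\,dg .
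\]

\begin{thm}\label{Tmain}
Let $S\in C^p$ be positive and fix $0<f<\frac12$. Whenever $h+\delta\le\langle2f\rangle/4$, the variance of $\est(f)$ is given by (\ref{new}). As $h\to0$ and $K/N\to0$, its bias is
\[
{\cal B}+o(h^{p-q}+\delta^2)+O\Big(\frac\delta{Nh^q}\Big),
\]
where
\[
{\cal B}=B_p\,\partial_f^p\theta(f)\,h^{p-q}
+\frac{(K+1)(2K+1)}{48(N+1)^2}\,\partial_f^q[\theta''+\theta'^2](f).
\]
\end{thm}

\pf Apply Theorem \ref{Tvar} to the even part $w$ of the periodized function $h^{-q-1}\kappa((\cdot-f)/h)$. Its pieces near $f$ and $-f$ have disjoint supports, even after convolution with $U_\delta$. Hence
\[
2\|w\|^2=h^{-2q-1}\|\kappa\|^2,\qquad 2\|U_\delta*w\|^2=h^{-2q-1}\|U_\eps*\kappa\|^2 .
\]
Also $\|w\|_*^2\le\|w\|_\infty^2+\|w\|\|w'\|\le Ch^{-2q-2}$. This proves (\ref{new}).

For the bias, apply the kernel to each term of $\theta+(\ln\bar S-\theta)+\beta$. By Taylor's theorem, the first gives $\partial_f^q\theta+B_p\partial_f^p\theta\,h^{p-q}+o(h^{p-q})$. The kernel functional is bounded on $C^q$ uniformly in $h$ and tends to the $q$th derivative at $f$, so Lemma \ref{Lbias} handles the second. On $[f-h,f+h]$ we have $\eta\le C\delta$, so $|\beta|\le C\delta/N$ by Lemma \ref{Lrem}(a).
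\epf

Plancherel's identity and dominated convergence give
\[
\|U_\eps*\kappa\|^2=\|\kappa\|^2-\tfrac1{12}\eps^2\|\kappa'\|^2+o(\eps^2)\qquad(\eps\to0).
\]
The last error term of the bias is then negligible beside the standard deviation, and we obtain the following.

\begin{cor}\label{Cease}
In Theorem \ref{Tmain}, let $h\to0$ and $K/(Nh)\to0$, with $K$ bounded or not. Then
\[
\E\big|\est(f)-\partial_f^q\theta(f)\big|^2={\cal B}^2+\frac{v_K\|\kappa\|^2}{Nh^{2q+1}}
+o\Big(h^{2(p-q)}+\delta^4+\frac1{Nh^{2q+1}}\Big).
\]
\end{cor}

Take a kernel of order $(0,2)$ with $B_2\theta''(f)\ne0$, and let $K$ be fixed or grow slowly. After optimizing $h$, the leading error is proportional to $v_K^{4/5}$. The gain from many tapers over one is therefore $v_1^{4/5}$, where
\[
v_1=\sum_{n\ge1}\frac1{n^2}\int_{-\infty}^\infty\Big(\frac{\sinc u}{1-u^2}\Big)^{2n}du<\frac{\pi^2}4 .
\]
The gain $(\pi^2/4)^{4/5}\approx2.06$ stated in \cite{RS} is thus too large. Numerically $v_1\approx2.03$ and $v_1^{4/5}\approx1.76$; these values are not used in any proof.

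\section{OPTIMAL NUMBER OF TAPERS}\label{OPT}

In this section $q=0$ and $\kappa(t)=\frac34(1-t^2)_+$, the optimal nonnegative kernel \cite{Epan}. Write $\kappa_h=h^{-1}\kappa(\cdot/h)$, and let $\kappa_0$ and $U_0$ be the unit mass at zero. The integrated error
\[
{\cal R}(h,K)=\E\|\kappa_h*\thh-\theta\|^2
\]
is continuous in $h$, so it has a minimum over $0\le h\le\frac12$, $1\le K\le N$.

\begin{thm}\label{Topt}
Let $S\in C^4$ be positive and not constant. Put $J=\|\theta''\|^2$ and $h_o=(15/(JN))^{1/5}$. Every sequence $(h,K)$ of global minimizers of ${\cal R}$ satisfies $h\sim h_o$ and
\[
K\sim\Big(\frac{40}9\Big)^{1/4}(Nh_o)^{3/4}
=\Big(\frac{40}9\Big)^{1/4}\Big(\frac{15}J\Big)^{3/20}N^{3/5}.
\]
\end{thm}

The exponent $8/15$ in \cite{RS} balances a variance term of relative size $1/K$ against a bias term of relative size $\eps^2$. In the integrated error, that bias term is cancelled exactly by the variance reduction due to $U_\eps$. The balance is then between $1/K$ and $\eps^3$.

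\medskip
\pf The bias is $b_0+b_1+b_2$, where
\[
b_0=\kappa_h*\theta-\theta,\qquad b_1=\kappa_h*(\ln\bar S-\theta),\qquad b_2=\kappa_h*\beta .
\]

{\em Step 1: second order expansion.} Consider any sequence with $h\asymp h_o$, $K\to\infty$ and $\eps\to0$. Put $\Delta=1/K+\eps^3$. Then $1/(Nh)\asymp h^4$ and $\Delta\ge c(Nh)^{-3/4}\ge ch^3$. In particular $h^4$, $\eps^4$ and $\delta^2=\eps^2h^2$ are $o(\Delta)$. We claim that
\begin{equation}\label{exp}
{\cal R}(h,K)=F(h)+\frac1{Nh}\left[\frac1{2K}+\frac{3\eps^3}{80}
+\frac{\eps^2}8\Big(\frac{h^5}{h_o^5}-1\Big)+o(\Delta)\right],
\end{equation}
where the part independent of $K$ is
\[
F(h)=\|b_0\|^2+\frac3{5Nh}+\frac1N-\frac{h^2}{20N}\big[\theta''(0)+\theta''(\tfrac12)\big].
\]

For $|t|\le2$ we have $(\kappa*\kappa)(t)=\frac35-\frac34t^2+\frac38|t|^3-\frac3{160}|t|^5$. Integration against the triangular density $U_\eps*U_\eps$ gives
\begin{equation}\label{ep}
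\|U_\eps*\kappa\|^2=\frac35-\frac{\eps^2}8+\frac{3\eps^3}{80}-\frac{\eps^5}{1120}.
\end{equation}
Apply Theorem \ref{Tvar} to $w=\frac12[\kappa_h(\cdot-f)+\kappa_h(\cdot+f)]$. The integral of $2\|w\|^2$ over $f$ is $\|\kappa_h\|^2+1$, and likewise for $U_\delta*w$. The integrated variance is therefore
\[
\frac{\|U_\eps*\kappa\|^2+\frac35(v_K-1)+o(\Delta)}{Nh}+\frac{v_K}N
=\frac1N+\frac1{Nh}\Big[\frac35+\frac1{2K}-\frac{\eps^2}8+\frac{3\eps^3}{80}+o(\Delta)\Big],
\]
by Proposition \ref{Pv}. Taylor's theorem and Lemma \ref{Lbias} give, uniformly in $f$,
\begin{equation}\label{b01}
b_0=\frac{h^2}{10}\theta''+\frac{h^4}{280}\theta''''+o(h^4),\qquad
b_1=\frac{\delta^2}{24}(\theta''+\theta'^2)+O\Big(\delta^2h^2+\frac\delta N\Big).
\end{equation}
By periodicity $\int\theta''\theta'^2=0$. Thus
\[
\|b_0+b_1\|^2=\|b_0\|^2+\frac{Jh^2\delta^2}{120}+o(h^4\Delta),\qquad
\frac{Jh^2\delta^2}{120}=\frac1{Nh}\,\frac{\eps^2}8\,\frac{h^5}{h_o^5}.
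\]
Lemma \ref{Lrem}(a) gives $\int|\beta|\le C/N$, and so $\|b_2\|^2\le C/(N^2h)$. Adding $b_2$ therefore changes the squared norm by $\frac15h^2\int\theta''\beta+o(h^7)$.

To evaluate this integral, let $\gamma(f)=\|A_N(2f)\|_F^2/(2K^2)$. The Gaussian fourth moment identity gives $\Var|Z|^2=\|\E ZZ^*\|_F^2+\|\E ZZ^T\|_F^2$. By (\ref{ZZ}), $\Var[Q_f]=1/K+2\gamma(f)+O(\delta/K)$. Lemma \ref{Lrem}(a) now shows that $\beta+\gamma$ is uniformly $o(1/K)$, and it is also $O(\eta^2/K)$. The geometric mean of these bounds is $o(\eta/K)$, so $\int|\beta+\gamma|=o(1/N)$.

The function $\gamma$ has period $\frac12$ and is at most $C\omega(2f)^2/K$. Also
\[
\int_0^1\gamma=\frac1{2K^2}\sum_nP_{nn}^2=\frac1{2L}\Big(1+\frac1{2K}\Big).
\]
Hence $N\gamma$ converges weakly to masses $\frac14$ at $0$ and $\frac12$, and $N\int\theta''\beta\to-\frac14[\theta''(0)+\theta''(\frac12)]$. This proves (\ref{exp}).

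{\em Step 2: minimizers lie in the range of Step 1.} Let $(h,K)$ be minimizers. By (\ref{exp}),
\[
\limsup N^{4/5}{\cal R}(h,K)\le c_o\equiv\min_{a>0}\Big(\frac{Ja^4}{100}+\frac3{5a}\Big),
\]
and this minimum is attained only at $a_o=(15/J)^{1/5}$. For all $h$ and $K$ we have $\|b_2\|^2\le\|\beta\|^2\le C/N$. Hence $\|b_0+b_1\|=O(N^{-2/5})$.

Let $(h_*,\delta_*)$ be a limit point of $(h,\delta)$. By (\ref{P}) and (\ref{D}),
\[
W_j=K^{-1}\sum_nP_{n,n+j}=\sinc\delta j+O((1+|j|)/N).
\]
Passing to the limit gives $\kappa_{h_*}*\ln(U_{\delta_*}*S)=\theta$. At any maximum point of $S$, this identity forces $S$ to be constant within distance $h_*+\delta_*/2$. Since $S$ is not constant, $h_*=\delta_*=0$. Lemma \ref{Lbias} now gives
\[
b_0+b_1=\tfrac12(h^2/5+\sigma^2)\theta''+\tfrac12\sigma^2\theta'^2+o(h^2+\delta^2).
\]
The two main terms are orthogonal and $\sigma^2\ge\delta^2/12$. Thus $h+\delta=O(N^{-1/5})$.

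Take any subsequence on which $N^{1/5}(h,\delta)\to(a,a')$ and $v_K$ converges. The distribution $\Phi=\kappa_a*U_{a'}$ has second moment $\mu=a^2/5+a'^2/12$. The integrated square bias, multiplied by $N^{4/5}$, tends to $J\mu^2/4+(a'^4/576)\int\theta'^4$. If $\tilde\kappa$ is the Fourier transform of $\kappa$, the integrated variance is
\[
\sum_{j\in\mathbb Z}\tilde\kappa(hj)^2\,\Var\int\cos(2\pi jf)\thh(f)\,df .
\]
By Theorem \ref{Tvar}, the $j$th variance is $N^{-1}[\sinc^2\delta j+v_K-1+O(|j|/N+\delta^2)]$ for $j\ne0$. Keep the terms $1\le|j|\le MN^{1/5}$, pass to the limit in the Riemann sum, and let $M\to\infty$. This excludes $a=a'=0$ and, as $v_K>1$, gives
\begin{equation}\label{low}
c_o\ge\frac{J\mu^2}4+\|\Phi\|^2+\frac{a'^4}{576}\int\theta'^4 .
\end{equation}
We now use the extremal property of $\kappa$. With $s^2=5\mu$,
\[
\int\Phi\kappa_s\ge\frac3{4s}\Big(1-\frac\mu{s^2}\Big)=\frac3{5s}=\|\kappa_s\|^2,
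\]
so $\|\Phi\|^2\ge3/(5s)$. The first two terms of (\ref{low}) thus total at least $c_o$. Hence $a'=0$ and $a=a_o$. Retaining $v_K-1$ in the Riemann sum adds $\lim(v_K-1)\|\kappa_{a_o}\|^2$ to the right side of (\ref{low}), so $v_K\to1$. By Proposition \ref{Pv}, $K\to\infty$. We have shown that $h\sim h_o$, $\eps\to0$ and $K\to\infty$.

{\em Step 3: minimization.} Put $t=h/h_o-1$, and let $K_o$ be an integer nearest to $(40/9)^{1/4}(Nh_o)^{3/4}$. By (\ref{b01}),
\[
F(h)=\frac{Jh^4}{100}+\frac3{5Nh}+\frac1N+\frac{h^6}{1400}\int\theta''\theta''''+o(h^6).
\]
As $t\to0$, it follows that $F(h)-F(h_o)\ge h^4[ct^2-o(h^2)]$. On the other hand ${\cal R}(h,K)\le{\cal R}(h_o,K_o)=F(h_o)+O(h^7)$. So (\ref{exp}) gives
\[
t^2+\Delta\le C\eps^2|t|+o(h^2)\le\tfrac12t^2+C\eps^4+o(h^2).
\]
Since $\eps^4=o(\Delta)$, we get $t=o(h)$. Because $\eps^2h=O(\Delta)$, the third term in the bracket of (\ref{exp}) is absorbed in the remainder, both at $(h,K)$ and at $(h,K_o)$. With $z=K/K_o$, the inequality ${\cal R}(h,K)\le{\cal R}(h,K_o)$ becomes
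\[
\frac1z+\frac{z^3}3\le\frac43+o(1).
\]
The left side has its unique minimum $\frac43$ at $z=1$ and diverges at $0$ and $\infty$. Hence $z\to1$.
\epf

At a single frequency the cancellation is only partial.

\begin{prop}\label{Ppt}
Let $S\in C^4$ be positive. Fix $0<f<\frac12$ with $\theta''(f)\ne0$, and let $h^5=15/(N\theta''(f)^2)$. If $K\to\infty$ and $\eps\to0$, the expected square error at $f$ is
\[
b_0(f)^2+\frac1{Nh}\left[\frac35+\frac1{2K}+\frac{\theta'(f)^2}{8\theta''(f)}\eps^2+\frac{3\eps^3}{80}+o\Big(\frac1K+\eps^3\Big)\right].
\]
\end{prop}

\pf The variance follows from (\ref{new}), (\ref{ep}) and Proposition \ref{Pv}. By (\ref{b01}) and $b_2(f)=O(\delta/N)$, the square bias is $b_0(f)^2+\eps^2(1+\theta'^2/\theta'')/(8Nh)+o(h^4\Delta)$. Add the two.
\epf

Within this range of $K$, three cases arise. If $\theta''>0$ and $\theta'\ne0$, the best choice has $K^3\sim2(Nh)^2\theta''/\theta'^2$. This has the exponent $8/15$ of \cite[Corollary 4.2]{RS}, with a different constant. If $\theta'=0$, the best choice is $K\sim(40/9)^{1/4}(Nh)^{3/4}$. If $\theta''<0$ and $\theta'\ne0$, doubling $K$ lowers the error for large $N$, so no optimum lies in the range.

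\section{REMARKS}\label{REM}

1) The estimator, the form of its bias, and the factor $1+1/(2K)$ are due to Riedel and Sidorenko \cite{RS,RSMB}. The proof of Proposition \ref{Pv} identifies their covariance approximation as the upper bound $Y^n\le Y$. They report in \cite{RS} that the best $K$ in their simulations grew faster than $N^{8/15}$. Theorem \ref{Topt} points the same way, although their simulations used a variable, estimated halfwidth.

2) Series for the covariance of two log-periodogram ordinates were given by Ephraim and Roberts \cite{ER}. Gerkmann and Martin \cite{GM} treat correlated chi distributed amplitudes and apply their formulas to cepstral variances under tapering. We claim no novelty for series of this kind. For multiple tapers, Walden, Percival and McCoy \cite{WPM} approximate the covariance across frequency by a triangular function, and Hansson-Sandsten \cite{HS} optimizes the taper weights using an approximate bias and variance. The contribution of Theorem \ref{Tvar} is a variance formula for colored spectra with a proved remainder, uniform in $K$ and in the weight.

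3) Rigorous error bounds for multi-taper estimates of $S$ itself, with Slepian tapers, are found in \cite{AR,KRD,RoSp}. They do not give the constants for the smoothed logarithm. Limit theorems for sums of nonlinear functions of pooled periodogram ordinates appear in \cite{FMS,Velasco}. These allow non-Gaussian series, but use blocks of Fourier frequencies of fixed size. For one taper and no logarithm, Amrein and K\"unsch \cite{AK} approximate the variance when the smoothing is light, which is the effect described here by $U_\eps*\kappa$.

4) Our proofs use Gaussianity and a fixed positive spectrum. The halfwidth is deterministic, and the smoothing is the integral that defines the estimator in \cite{RS}. We do not analyze their data-adaptive scheme.

\section{SUMMARY}\label{SUM}

The variance of a smoothed log multi-taper estimate is given by Theorem \ref{Tvar} for every number of sinusoidal tapers. When $K\ll Nh$, its constant is $v_K=1+5/(6K)+O(K^{-2})$, which is always below $(K+\frac12)\psi'(K)$. For a kernel of order $(0,2)$, multi-tapering divides the optimal error by $v_1^{4/5}<(\pi^2/4)^{4/5}$. With the Epanechnikov kernel, the integrated error is globally minimized at $K\sim(40/9)^{1/4}(Nh_o)^{3/4}$, which is of order $N^{3/5}$.

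\section*{APPENDIX: BOUNDS ON THE NONLINEAR PART}

We prove Lemma \ref{Lrem}. Three standard facts about a standard Gaussian vector $\xi$ are used.
\begin{itemize}
\item[(G1)] $\|\sum_jc_j(\xi_j^2-1)\|_m\le C_m(\sum_jc_j^2)^{1/2}$ for every finite $m$.
\item[(G2)] (Poincar\'e's inequality.) $\Var[F(\xi)]\le\E|\nabla F(\xi)|^2$ for smooth $F$.
\item[(G3)] Let $\xi,\xi'$ be jointly Gaussian standard vectors with cross-covariance of norm $s$. If $F,F'$ are even and centered, then $|\E[F(\xi)F'(\xi')]|\le s^2\|F\|_2\|F'\|_2$.
\end{itemize}
The last is a Gebelein type inequality; compare \cite{Arc}. To see it, rotate so that the cross-covariance is diagonal and expand in Hermite polynomials. Only equal multi-indices are correlated, those of total degree $n$ have correlation at most $s^n$, and degrees $0$ and $1$ are absent.

\medskip
{\em Preliminary bounds.} We have $Q_f=|X_f|^2/\tr\Gamma_f$ and $\tr\Gamma_f=2K\bar S(f)/S(f)\ge cK$. Diagonalizing $\Gamma_f$ and using Lemma \ref{Lcov},
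\[
Q_f=\sum_{j=1}^{2K}a_j\xi_j^2,\qquad a_j\ge0,\qquad\sum_ja_j=1,\qquad
\Big|a_j-\frac1{2K}\Big|\le\frac{C\eta(f)}K,
\]
with independent standard Gaussian $\xi_j$. (Adjoin independent variables if $\Gamma_f$ is singular.) By (G1), $\|Q_f-1\|_m\le C_mK^{-1/2}$.

Choose $K_0$, depending only on $S$, so that all $a_j\le1/10$ when $K\ge K_0$. For such $K$, concavity of the logarithm gives
\[
\E e^{-tQ_f}=\prod_j(1+2ta_j)^{-1/2}\le(1+t/5)^{-5},
\]
whence $\E Q_f^{-4}\le C$. For $K<K_0$, the bound $Q_f\ge\xi_j^2/(2K)$, valid for the index of the largest $a_j$, shows that $\|\ln Q_f\|_2\le C$. For $Q>0$ we have
\[
|\ln Q-(Q-1)|\le\frac{(Q-1)^2}Q,\qquad
\big|\ln Q-(Q-1)+\tfrac12(Q-1)^2\big|\le|Q-1|^3\Big(1+\frac1Q\Big).
\]
Since $\ln K-\psi(K)=1/(2K)+O(K^{-2})$, these facts give the second claim of (a), and
\begin{equation}\label{r}
\|r_f\|_2+|\beta(f)|\le C/K .
\end{equation}

Call $f$ {\em regular} if $\|\Gamma_f-I\|\le\frac14$, and {\em exceptional} otherwise. At exceptional frequencies $\eta(f)\ge c$, so they form a set of measure $O(\delta)$ in a period.

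For regular $f$, let $\xi_f=\Gamma_f^{-1/2}X_f$, whose coordinates in an eigenbasis are the $\xi_j$. Put
\[
R=\frac{|\xi_f|^2}{2K},\qquad r_f^0=\ln R-\E\ln R-(R-1),\qquad Q_f=R(1+T).
\]
The variable $T$ depends only on the direction of $\xi_f$, so it is independent of $R$. It has mean zero, and $|T|\le\frac23$. By (G1), $\|T\|_4\le\|RT\|_4\le C\eta(f)K^{-1/2}$. Consequently $\beta(f)=\E\ln(1+T)=O(\eta(f)^2/K)$. Together with (\ref{r}) at exceptional frequencies, this proves (a). Moreover $r_f-r_f^0=\ln(1+T)-T-(R-1)T-\beta(f)$, so
\begin{equation}\label{r0}
\|r_f-r_f^0\|_2\le C\eta(f)/K\qquad(f\ \mbox{regular}).
\end{equation}

{\em Proof of (b).} Extend $\xi_1,\ldots,\xi_{2K}$ to a system of independent standard Gaussian variables whose span contains all the $x_n$. In these coordinates, $x^TGx$ has a matrix of norm at most $\|S\|_\infty\|G\|$. The variable $r_f$ is even in each coordinate and depends only on the first $2K$. It therefore suffices to show that
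\[
\sum_{j\le2K}|\Cov[r_f,\xi_j^2]|\le C\eta(f)/K .
\]
Let $K<K_0$. For exceptional $f$, use (\ref{r}). For regular $f$, Lemma \ref{Llag} and symmetry give $\Cov[r_f^0,\xi_j^2]=0$, and we use (\ref{r0}).

Let $K\ge K_0$. Put $\tau(a)=\E(Q_f+a\chi)^{-1}$ for $a\ge0$, where $\chi$ is an independent $\chi_2^2$ variable. Weighting the $\chi^2_1$ law by its argument gives the $\chi^2_3$ law, so $\E[\xi_j^2/Q_f]=\tau(a_j)$. Gaussian integration by parts yields
\[
\Cov[r_f,\xi_j^2]=\E[\xi_j\partial_jr_f]=2a_j[\tau(a_j)-1].
\]
Now $\sum_ia_i\tau(a_i)=1$ and $|\tau'|\le2\E Q_f^{-2}\le C$. Hence $|\tau(a_j)-1|\le C\max_i|a_i-a_j|\le C\eta(f)/K$. Summing over $j$ proves (b).

\medskip
{\em Proof of (c), regular pairs.} Let $f,g\in[0,\frac12]$ be regular. Write $u=L(f-g)$, $\rho=\rho(f-g)$ and $e=\eta(f)+\eta(g)$. By Lemma \ref{Lcov}, the singular values of $\Cov[\xi_f,\xi_g]$ are at most $C\rho$. They lie within $Ce$ of the doubled singular values of $A(u)$, which are also at most $C\rho$. By (G3), (\ref{r}) and (\ref{r0}),
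\[
|\Cov[r_f,r_g]-\Cov[r_f^0,r_g^0]|\le C\rho e/K^2 .
\]
Form $Y$ and $Y'$ as in Lemma \ref{Llag} from these two lists of singular values, with the same $\Omega$. Then $Y,Y'\in[0,1]$, $|Y-Y'|\le C\rho e$, and
\[
\Cov[r_f^0,r_g^0]-H(u)=\sum_{n\ge2}\frac{\alpha_n}n\,\E[Y^n-Y'^n].
\]
For $K\ge2$ this is $O(\rho e/K^2)$, because $\sum_{n\ge2}\alpha_n=1/(K(K-1))$.

For $K=1$ we have $\alpha_n=1/n$ and $Y'=|A(u)|^2$. Here $A$ is the Fourier transform of a probability density, so $1-Y'\ge c\min\{1,u^2\}$. Also
\[
|Y^n-Y'^n|\le|Y-Y'|\min\{n,(1-Y')^{-1}\}\le|Y-Y'|\,n^{3/4}(1-Y')^{-1/4}.
\]
In both cases we conclude that
\[
|\Cov[r_f,r_g]-H(u)|\le CK^{-2}\rho e\,(1+|u|^{-1/2}).
\]
Since $\int_{-1/2}^{1/2}\rho(t)(1+|Lt|^{-1/2})dt\le C\delta$ and $\int\eta\le5\delta$, the regular pairs contribute at most $C\delta^2/K^2=C/L^2$.

\medskip
{\em Proof of (c), other pairs.} By symmetry, and because the exceptional set has measure $O(\delta)$, it suffices to bound the $g$ integral by $C\delta/K^2$ for each exceptional $f$. For the term $H(L(f-g))$, this follows from (\ref{H}). For the covariance at exceptional $g$, it follows from (\ref{r}) and Cauchy--Schwarz. It remains to integrate $|\Cov[r_f,r_g]|$ over regular $g$.

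Let $K\ge K_0$. Write $X_f=M\xi_g+X'$, with $X'$ independent of $\xi_g$ and $\|M\|\le C\rho(f-g)$. As a function of $X_f$, the variable $r_f$ satisfies
\[
\E|\nabla r_f|^2=\frac4{\tr\Gamma_f}\,\E\frac{(1-Q_f)^2}{Q_f}\le\frac C{K^2}.
\]
Apply (G2) in $\xi_g$ conditionally on $X'$, first with $\ln(Q_f+t)$ in place of $\ln Q_f$ and then letting $t\downarrow0$. This gives
\[
|\Cov[r_f,r_g]|\le C\|M\|K^{-1}\|r_g\|_2\le C\rho(f-g)/K^2,
\]
whose integral is $O(\delta/K^2)$.

Let $K<K_0$. By (G3) and (\ref{r}), $|\Cov[r_f,r_g]|\le C\sum_{j\le2K}|\E[\xi_jZ(g)]|^2$, where the $\xi_j$ are the variables that diagonalize $Q_f$. Parseval's identity and (\ref{P}) give
\[
\int|\E[\xi_jZ(g)]|^2dg=\sum_nP_{nn}(\E[\xi_jx_n])^2\le2\delta\|S\|_\infty .
\]
As $K$ is bounded, this is the required estimate.
\epf

\begin{thebibliography}{99}

\bibitem{AK} M.~Amrein and H.~R.~K\"unsch, ``Approximate variances for tapered spectral estimates,'' arXiv:1009.2698.

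\bibitem{AR} J.~And\'en and J.~L.~Romero, ``Multitaper estimation on arbitrary domains,'' arXiv:1812.03225.

\bibitem{Arc} M.~A.~Arcones, ``Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors,'' {\em Ann. Probab.}, vol.~22, 1994.

\bibitem{Epan} V.~A.~Epanechnikov, ``Non-parametric estimation of a multivariate probability density,'' {\em Theory Probab. Appl.}, vol.~14, 1969.

\bibitem{ER} Y.~Ephraim and W.~J.~J.~Roberts, ``On second-order statistics of log-periodogram with correlated components,'' {\em IEEE Signal Processing Letters}, vol.~12, 2005.

\bibitem{FMS} G.~Fa\"y, E.~Moulines and P.~Soulier, ``Nonlinear functionals of the periodogram,'' {\em J. Time Series Analysis}, vol.~23, 2002.

\bibitem{GM} T.~Gerkmann and R.~Martin, ``On the statistics of spectral amplitudes after variance reduction by temporal cepstrum smoothing and cepstral nulling,'' {\em IEEE Trans. Signal Processing}, vol.~57, 2009.

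\bibitem{HS} M.~Hansson-Sandsten, ``Mean square error optimal weighting for multitaper cepstrum estimation,'' {\em EURASIP J. Advances in Signal Processing}, article 158, 2013.

\bibitem{Jensen} D.~R.~Jensen, ``The joint distribution of quadratic forms and related distributions,'' {\em Australian J. Statistics}, vol.~12, 1970.

\bibitem{KRD} S.~Karnik, J.~Romberg and M.~A.~Davenport, ``Thomson's multitaper method revisited,'' arXiv:2103.11586.

\bibitem{Kibble} W.~F.~Kibble, ``A two-variate gamma type distribution,'' {\em Sankhy\=a}, vol.~5, 1941.

\bibitem{RSMB} K.~S.~Riedel and A.~Sidorenko, ``Minimum bias multiple taper spectral estimation,'' {\em IEEE Trans. Signal Processing}, vol.~43, 1995; arXiv:1803.04078.

\bibitem{RS} K.~S.~Riedel and A.~Sidorenko, ``Adaptive smoothing of the log-spectrum with multiple tapering,'' {\em IEEE Trans. Signal Processing}, vol.~44, 1996; arXiv:1803.03995.

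\bibitem{RoSp} J.~L.~Romero and M.~Speckbacher, ``Spectral-norm risk rates for multi-taper estimation of Gaussian processes,'' arXiv:2110.06625.

\bibitem{Velasco} C.~Velasco, ``Non-Gaussian log-periodogram regression,'' {\em Econometric Theory}, vol.~16, 2000.

\bibitem{WPM} A.~T.~Walden, D.~B.~Percival and E.~J.~McCoy, ``Spectrum estimation by wavelet thresholding of multitaper estimators,'' {\em IEEE Trans. Signal Processing}, vol.~46, 1998.

\end{thebibliography}
\end{document}
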